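# APPROACHABLE CURVES IN A TWO-PERSON GAME

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two players, I and II, repeat a game given by an $r\times s$ matrix $M$ of probability distributions on Euclidean $k$-space $\mathscr E^k$, each with a finite moment of some order greater than one. At stage $n$ they simultaneously choose mixed moves $p_n\in P$ and $q_n\in Q$, where $P$ and $Q$ are the simplices of probability vectors on the rows and on the columns. A row and a column are drawn accordingly, a payoff $Y_n$ is drawn from the corresponding entry, and both players learn $p_n,q_n,Y_n$. A set $S$ is *approachable* if I has a strategy under which the distance $\delta(\bar Y_n,S)$ from the average payoff to $S$ tends to zero a.s., whatever II does.

This is the model of Hou [5], whose notation we keep. Thus $\bar M$ is the matrix of means, $\Omega$ is the convex hull of its entries, and

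$$\omega(p,q)=\sum_{i,j}p(i)\bar M(i,j)q(j),\qquad R(p)=\omega(p,Q),\qquad T(q)=\omega(P,q).\tag{1.1}$$

A nonempty closed set $S$ is approachable if, for every $v\in\mathscr E^k$ and every point $u$ of $S$ nearest to $v$, there is a $p\in P$ with

$$\langle v-u,\ \omega(p,q)-u\rangle\le 0\qquad\text{for all }q\in Q\tag{1.2}$$

([3]; [5], Theorem 4). We call a nonempty compact subset of $\Omega$ with this property a *B-set*. By the theorem of Hou [5], found again by Spinat [9], a closed set is approachable if and only if it contains a B-set.

We ask how low the dimension of a closed approachable set can be. Dimension, written $\dim$, means topological (covering) dimension, and a *curve* is a nonempty compact connected set of dimension at most one.

The question comes from Example 5.1 of [5]. There, in a $2\times2$ game, Hou describes the approachable graphs over $Q$ and exhibits an approachable set containing none of them. That set still contains the graph of a continuous function on $Q$. More generally, whenever the mean payoff displays the frequencies of II's choices, a closed approachable set must project onto $Q$, so its Hausdorff dimension is at least $s-1$. One therefore expects it to contain something like an $(s-1)$-dimensional surface. We show that it need not, once player I has three actions.

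Section 2 collects the properties of B-sets that we use. In Section 3 we prove that, under a linear-algebraic condition on $\bar M$, *every neighborhood of every closed approachable set contains an approachable curve*, and the typical B-set has dimension at most one (Theorem 2). The condition holds in each of the following cases (Theorem 3):

- whenever the mean payoff records two independent statistics of I's own action;
- for almost every $\bar M$, if $r\ge3$ and $k\ge 3s$;
- for almost every $\bar M$, if $r\ge s+3$ and $k\ge s+1$.

In Section 4 we show that the bounds $r\ge3$ and $k\ge s+1$ cannot in general be lowered. With two actions, player I can save at most one dimension over a constant move (Theorem 4). If $2\le k\le s$, there is a nonempty open set of games in which all closed approachable sets have dimension at least $k-1$ (Theorem 5).

Nonconvex approachable sets have been characterized in [5] and [9] and related to differential games in [1]; see [8] for a survey. We know of no earlier result on their topological dimension. The nearest relatives of our curves are in topology. Kolmogoroff [7] showed that an open map can raise dimension, and Wilson [10] mapped the Menger curve openly onto every locally connected continuum. Here the map is a prescribed linear projection, and the motion must be lifted at the speeds that the game allows. The category argument and Lemma 1 follow familiar patterns of dimension theory [6], and applying Blackwell's rule once per block of time is a standard device.

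Section 5 contains examples, including an application to regret.

**2. The space of B-sets.** After a translation and a change of scale we may suppose that $0\in\Omega$ and that $\Omega$ has diameter at most $1$. The following theorem is essentially the identification of B-sets with discriminating domains, due to As Soulaimani, Quincampoix and Sorin [1]. We prove it in the form that we need.

THEOREM 1. *A nonempty compact set $S\subset\Omega$ is a B-set if and only if*

$$S\cap\big((1-h)z+hT(q)\big)\ne\varnothing\qquad\text{for all }z\in S,\ q\in Q,\ 0\le h\le1.\tag{2.1}$$

PROOF. We use Blackwell's inequality: if $\langle z-u,w-u\rangle\le0$ and $|w-u|\le1$, then

$$|(1-h)z+hw-u|^2\le(1-h)^2|z-u|^2+h^2.\tag{2.2}$$

In particular, the left side is at most $h$ when $|z-u|^2\le h$.

Let $S$ be a B-set, $z\in S$ and $0<h<1$. Define $\gamma$ by $(1-\gamma)^n=1-h$. Put $z_0=z$ and $z_{m+1}=(1-\gamma)z_m+\gamma\,\omega(p_m,q)$, where $p_m$ is given by (1.2) for $v=z_m$. By (2.2), $\delta^2(z_m,S)\le\gamma$ for all $m$. By convexity, $z_n\in(1-h)z+hT(q)$. Letting $n\to\infty$ gives (2.1), and the case $h=1$ follows by compactness.

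Conversely, assume (2.1), and let $u\in S$ be nearest to $v$. For each $q$ and $h>0$ there is a $w\in T(q)$ with $u+h(w-u)\in S$. This point is no nearer to $v$ than $u$ is, so $\langle v-u,w-u\rangle\le h/2$. Hence $\max_q\min_p\langle v-u,\omega(p,q)-u\rangle\le0$, and (1.2) follows from the minimax theorem. □

COROLLARY 1. *The collection $\mathscr B$ of B-sets is compact in the Hausdorff metric, and every component of a B-set is a B-set.*

PROOF. Condition (2.1) passes to Hausdorff limits, which gives compactness. If $C$ is a nonempty relatively open and closed subset of a B-set, then $C$ satisfies (2.1) for all sufficiently small $h$. By iteration, the convexity of $T(q)$, and a passage to the limit, it satisfies (2.1) for all $h$. A component is the intersection of a decreasing sequence of such sets $C$, hence their Hausdorff limit. □

We shall construct B-sets as sets of reachable points in continuous time.

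DEFINITION 1. An *input* is a right-continuous step function $q:[0,\infty)\to Q$ with finitely many jumps in each bounded interval. A *policy* consists of a point $z_0\in\Omega$ and a rule assigning to each input a step function $w(t)\in T(q(t))$, in such a way that $w$ on $[0,t)$ depends only on $q$ on $[0,t)$. The resulting *path* is the solution of $\dot z=w-z$, $z(0)=z_0$.

Along a path,

$$z(t+\tau)=(1-h)z(t)+h\bar w,\qquad h=1-e^{-\tau},\tag{2.3}$$

where $\bar w$ is the average of $w(t')$ over $[t,t+\tau]$ with density proportional to $e^{t'}$. Thus the path stays in $\Omega$, and throughout this interval it is within $h$ of $z(t)$.

COROLLARY 2. *Fix $t_0\ge0$ and a nonempty family of policies. The closure of the set of all points $z(t)$, $t\ge t_0$, on all their paths is a B-set.*

PROOF. Replacing the input by a constant $q$ from time $t$ on leaves $z(t)$ unchanged. So (2.3) gives (2.1) at the points $z(t)$ for $h<1$. The rest follows by compactness. □

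A policy sees $q(t)$ when it chooses $w(t)$. This is only a means of construction: the resulting B-set is approachable in the original game, with simultaneous moves.

**3. Sufficient condition for approachable curves.** Let $P^\circ$ and $Q^\circ$ be the sets of moves with positive coordinates. A vector $\lambda$ is *perpendicular* to a set if $\langle\lambda,\cdot\rangle$ is constant on that set.

DEFINITION 2. A *steering pair* $(p,N)$ consists of a move $p\in P^\circ$ and a two-dimensional linear subspace $N$ of $\mathscr E^k$ such that

(i) every vector of $N$ is perpendicular to $R(p)$, and

(ii) for each $q\in Q$, no nonzero vector of $N$ is perpendicular to $T(q)$.

The game is *steerable* if there is a connected set of steering pairs whose moves $p$ are dense in $P$. Here the subspaces carry the topology of their orthogonal projections.

THEOREM 2. *In a steerable game, the B-sets of dimension at most one form a dense $G_\delta$ subset of $\mathscr B$, and every open set that contains a closed approachable set contains a curve which is a B-set.*

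The idea is that player I uses the two coordinates in $N$ as a memory. He keeps them on a finite graph whose vertices are labelled by approximate values of the whole average payoff. In a generic plane drawing at most two edges cross at a point, so the position on the graph nearly determines the average, up to two possibilities. The difficulty is that $N$ changes with $p$. We draw one graph for each of finitely many planes, on very different scales, and show how to pass from one graph to another. This takes three lemmas.

DEFINITION 3. A compact set $X\subset\mathscr E^k$ is *$\varepsilon$-thin* if it is covered by finitely many open subsets of $\mathscr E^k$ of diameter less than $\varepsilon$, no three of which have a common point.

A compact set has dimension at most one if and only if it is $\varepsilon$-thin for every $\varepsilon>0$ ([6], Chapter V). We write $X^\beta$ for the closed $\beta$-neighborhood of $X$. If $X$ is $\varepsilon$-thin, so is $X^\beta$ for small $\beta>0$, and so is every compact subset of $X$.

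LEMMA 1. *If $X$ is $\varepsilon$-thin, there is an $\varepsilon'>0$ such that $X\cup X'$ is $\varepsilon$-thin for every $\varepsilon'$-thin set $X'$.*

PROOF. Let $\{U_a\}$ be a cover of $X$ as in Definition 3. Choose $\varepsilon'\le\varepsilon$ so small that the sets $G_a=\{z:\delta(z,\mathscr E^k\setminus U_a)>\varepsilon'\}$ still cover $X$. Let $\{V_b\}$ be a cover showing that $X'$ is $\varepsilon'$-thin. Merge each $V_b$ that meets some $G_a$ into one such $G_a$, and keep the other $V_b$ as they are.

The enlarged $G_a$ lies in $U_a$, so all diameters are less than $\varepsilon$. A point of an unmerged $V_b$ lies in none of the original $G_a$ and in at most two of the $V$'s. Any other point lies in at most two of the $U$'s. In either case it lies in at most two of the new sets. □

Let $\pi$ be the orthogonal projection onto a plane $N$. A finite set $A\subset\mathscr E^k$ is *in general position for $\pi$* if $\pi$ is one-to-one on $A$, no three points of $\pi A$ are collinear, and no three segments with six distinct endpoints in $\pi A$ have a common point. An arbitrarily small perturbation puts any finite set in general position. For $d>0$ let

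$$W(A,d)=\bigcup_{c,c'\in A,\ |c-c'|\le d}\{z:\ |z-c|\le d,\ \pi z\in[\pi c,\pi c']\}.\tag{3.1}$$

LEMMA 2. *If $A$ is in general position for $\pi$, then $W(A,d)$ is $13d$-thin.*

PROOF. Let $\Gamma\subset N$ be the union of the segments in (3.1). Each $y\in\Gamma$ has a neighborhood $U_y$ in $N$ that meets only the segments through $y$. If $y=\pi c$ with $c\in A$, all these segments have the endpoint $\pi c$. Otherwise there are at most two of them. In both cases there are $c_1,c_2\in A$, possibly equal, such that every point of $W(A,d)\cap\pi^{-1}U_y$ is within $2d$ of $c_1$ or of $c_2$.

Since $\dim\Gamma\le1$, we can cover $\Gamma$ by finitely many open subsets $U$ of $N$, each contained in some $U_y$, no three of which meet. For each $U$, let $B_1,B_2$ be the open balls of radius $3d$ about the corresponding $c_1,c_2$. If these are disjoint, take the two sets $B_1\cap\pi^{-1}U$ and $B_2\cap\pi^{-1}U$. Otherwise take the single set $(B_1\cup B_2)\cap\pi^{-1}U$. The sets so obtained cover $W(A,d)$ and have diameter at most $12d$, and no three of them meet. □

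For a steering pair $(p,N)$, the set $\pi R(p)$ is a single point $a$. Put

$$\rho(p,N)=\min_{q\in Q}\ \min_{\lambda\in N,\,|\lambda|=1}\ \max_{w\in T(q)}\langle\lambda,w-\omega(p,q)\rangle.$$

This is continuous in $(p,N)$, and $0<\rho\le1$ by (ii) and the positivity of $p$. Every $\pi T(q)$ contains the disc in $N$ of radius $\rho$ about $a$. Let $0<\eta\le1$. Shrinking $T(q)$ toward $\omega(p,q)$ by the factor $\eta$, we find for every $q$, and every $v\in N$ with $|v|\le\eta\rho$, a point

$$w\in T(q)\quad\text{with}\quad \pi w=a+v,\qquad |w-\omega(p,q)|\le\eta.\tag{3.2}$$

Now fix $\eta$ and finitely many steering pairs $(p_m,N_m)$, $m=1,\dots,\nu$, called *modes*. Let $\pi_m$ and $a_m$ be as above, and put $\sigma_m=\eta\rho(p_m,N_m)$. Modes $l$ and $m$ are *adjacent* if

$$\|\pi_l-\pi_m\|+|a_l-a_m|\le\min(\sigma_l,\sigma_m)/10.\tag{3.3}$$

In particular each mode is adjacent to itself. Divide time into *slots* of length $\tau$. Suppose that a mode is *called* at the beginning of each slot, the first call being $1$ and each later call being adjacent to its predecessor.

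LEMMA 3. *For every $\varepsilon>0$ and every sufficiently small $\tau>0$ there is an $\varepsilon$-thin set $X$ with the following property. From any $z_0\in\Omega$, knowing only the input and the calls up to the present time, player I can choose a step function $w(t)\in T(q(t))$ so that*

(i) *$z(t)\in X$ for all $t\ge\tau$, and*

(ii) *$|w(t)-\omega(p_m,q(t))|\le\eta$ throughout every slot whose call $m$ repeats the preceding call.*

PROOF. Let $\sigma=\min_m\sigma_m$. To each mode we shall assign a time $\tau_m$, with $h_m=1-e^{-\tau_m}$, a tolerance $0<\theta_m\le h_m$, and a finite set $A_m$. The set $A_m$ is to be in general position for $\pi_m$ and to come within $h_m\sigma/10$ of every point of norm at most $3$. Let $W_m=W(A_m,5h_m)$, formed with $\pi_m$. By Lemma 2 it is $65h_m$-thin.

*Steps.* Let $z\in\Omega$, and let $u\in N_m$ with $|u|\le\sigma_m/2$. An *$m$-step from $z$ with aim $u$* is performed as follows. Choose $c'\in A_m$ within $h_m\sigma/10$ of $z+h_m(a_m+u-\pi_mz)$, and define $v\in N_m$ by

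$$\pi_mc'=(1-h_m)\pi_mz+h_m(a_m+v).$$

Since $|a_m-\pi_mz|\le1$, we have

$$|v-u|\le\sigma/10,\qquad |c'-z|\le2h_m.\tag{3.4}$$

For a time $\tau_m$, choose $w(t)$ by (3.2) with $\pi_mw(t)=a_m+v$. Then $\pi_mz(t)$ runs along the segment from $\pi_mz$ to $\pi_mc'$, while $z(t)$ stays within $h_m$ of $z$.

Call $z\in\Omega$ *$m$-ready* if for some $c\in A_m$

$$|z-c|\le3h_m,\qquad|\pi_m(z-c)|\le\theta_m.\tag{3.5}$$

Steps have two properties.

(A) Every $m$-step ends at an $m$-ready point.

(B) An $m$-step from an $m$-ready point lies in $W_m^{\theta_m}$, endpoints included.

For (A), take $c=c'$ in (3.5). For (B), let $c$ be as in (3.5) for the starting point. Then $|c-c'|\le5h_m$ and $|z(t)-c|\le4h_m$, and $\pi_mz(t)$ is within $\theta_m$ of $[\pi_mc,\pi_mc']$. So a displacement of at most $\theta_m$ parallel to $N_m$ carries $z(t)$ into $W_m$.

*Scales.* Take $\tau_1=\tau$, so small that $65h_1\le\varepsilon$. Choose $A_1$, and then $\theta_1$ so that $X_1=W_1^{\theta_1}$ is $\varepsilon$-thin. Suppose that the $\varepsilon$-thin set $X_{m-1}$ has been defined. Choose $\beta_m>0$ so that $X_{m-1}^{\beta_m}$ is $\varepsilon$-thin, and let $\varepsilon'$ be given by Lemma 1 for this set. Choose $\tau_m$, with $\tau_{m-1}/\tau_m$ an integer, so that

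$$h_m\le\beta_m,\qquad 65h_m\le\varepsilon',\qquad h_m\le\theta_l^2\quad\text{for all }l<m.\tag{3.6}$$

Choose $A_m$, and then $\theta_m$ so that $W_m^{\theta_m}$ is $\varepsilon'$-thin. The set $X_m=X_{m-1}^{\beta_m}\cup W_m^{\theta_m}$ is $\varepsilon$-thin. Finally put $X=X_\nu$.

*Changes of mode.* We arrange that every slot with call $m$ ends at an $m$-ready point. The first slot consists of one $1$-step with aim $0$. Consider a later slot with call $m$, the preceding call being $l$. It begins at an $l$-ready point $z$.

If $l=m$, fill the slot with $m$-steps with aim $0$. By (A) and (B) the path stays in $X$, and (ii) follows from (3.2).

If $l<m$, do the same. The first step starts in $W_l^{\theta_l}\subset X_{m-1}$ and moves at most $h_m\le\beta_m$, so it stays in $X_m$. The later steps are covered by (A) and (B).

If $l>m$, an $m$-step from $z$ might leave $X$, so we imitate it by the much shorter $l$-steps. Let $c'$ and $v^*$ be the data of an $m$-step from $z$ with aim $0$; thus $|v^*|\le\sigma/10$. Measure time from the beginning of the slot, and let

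$$\dot y=a_m+v^*-y,\qquad y(0)=\pi_mz,$$

so that $y(\tau_m)=\pi_mc'$. The error $e(t)=\pi_mz(t)-y(t)$ lies in $N_m$ and starts at $0$. Perform $\tau_m/\tau_l$ consecutive $l$-steps. If $e$ is the error at the beginning of one of them, give that step the aim

$$u=-\frac{\sigma_l}{2}\,\frac{\pi_le}{|\pi_le|}\qquad(u=0\text{ if }e=0).$$

By (3.3), $|\pi_le|\ge0.9|e|$. So $u$ is well defined and $\langle e,u\rangle\le-0.45\,\sigma_l|e|$. During the step $\pi_lw(t)=a_l+v$, and $\dot e(t)=\xi(t)-e(t)$, where

$$\xi(t)=\pi_mw(t)-a_m-v^*=v+(\pi_m-\pi_l)w(t)+(a_l-a_m)-v^*.$$

By (3.3), (3.4) and $|w(t)|\le1$, we have $|\xi(t)-u|\le0.3\,\sigma_l$. The error at the end of the step is therefore $(1-h_l)e+h_l\bar\xi$, with $\langle e,\bar\xi\rangle\le0$ and $|\bar\xi|\le1$. By (2.2) and induction, the squared error is at most $h_l$ at the end of every step. Hence, by (3.6) and (3.4),

$$|\pi_m(z(\tau_m)-c')|\le\theta_m,\qquad |z(\tau_m)-c'|\le h_m+2h_m.$$

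Thus $z(\tau_m)$ is $m$-ready. Up to this time the path has stayed in $W_l^{\theta_l}\subset X$, by (A) and (B) for mode $l$. Fill the rest of the slot with $m$-steps with aim $0$. □

PROOF OF THEOREM 2. The $\varepsilon$-thin B-sets form an open subset of $\mathscr B$. We show that this subset is dense.

Let $S\in\mathscr B$ and $0<\Delta\le1$. Put $\eta=\Delta/6$ and $h_0=\Delta^2/2$, and define $\tau_0$ by $h_0=1-e^{-\tau_0}$. From the connected set in Definition 2 choose finitely many modes so that for each $p\in P$ some $m$ satisfies

$$|\omega(p_m,q)-\omega(p,q)|\le\eta\qquad\text{for all }q.\tag{3.7}$$

By continuity, each pair of the connected set is adjacent to all pairs sufficiently near it. So any two of its pairs are joined by a finite chain of adjacent pairs. After adding finitely many modes, we may therefore assume that any two of the $\nu$ modes are joined by a chain of adjacent modes. Apply Lemma 3 with $\tau$ such that $\tau_0/\tau$ is an integer and $\nu\tau\le\eta\tau_0$.

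For each $z_0\in S$ we define a policy by specifying the calls. Group the slots after the first into blocks of length $\tau_0$. Suppose that a block begins at the point $z$. Let $u\in S$ be nearest to $z$, let $p$ satisfy (1.2) for $v=z$, and let $m$ satisfy (3.7). Call in turn the modes of a shortest chain from the current mode to $m$, and then repeat $m$ to the end of the block.

After the first $\nu$ slots of the block, $|w(t)-\omega(p,q(t))|\le2\eta$. Those first slots have weight at most $\eta$ in the average (2.3), because its density is increasing. So the average $\bar w$ over the block is within $3\eta=\Delta/2$ of $R(p)$. If $|z-u|\le\Delta$, then by (2.2) the distance to $u$ at the end of the block is at most

$$\big((1-h_0)^2\Delta^2+h_0^2\big)^{1/2}+h_0\Delta/2\le\Delta(1-h_0)^{1/2}+h_0\Delta/2\le\Delta.$$

Here we used $h_0^2=h_0\Delta^2/2$ and $h_0\le1/2$. Also $|z(\tau)-z_0|\le h_0\le\Delta$. Thus every block begins within $\Delta$ of $S$, and the whole path stays within $2\Delta$ of $S$.

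Let $S^*$ be the B-set given by Corollary 2 for these policies, with $t_0=\tau$. It lies in $X$, so it is $\varepsilon$-thin. It lies within $2\Delta$ of $S$, and it comes within $\Delta$ of each $z_0\in S$. This proves density.

By Corollary 1 and Baire's theorem, the B-sets that are $(1/n)$-thin for all $n$ form a dense $G_\delta$. These are exactly the B-sets of dimension at most one. Finally, an open set that contains a closed approachable set contains a B-set, hence one of dimension at most one. Any component of the latter is a curve and, by Corollary 1, a B-set. □

We turn to the games that are steerable. A statement holds for *almost every* $\bar M$ if it holds outside a semialgebraic subset of lower dimension in the space $\mathscr E^{rsk}$ of matrices.

THEOREM 3. (a) *Suppose that there is a linear map $L:\mathscr E^k\to\mathscr E^2$ such that the points $L\bar M(i,j)$ depend only on $i$ and are not collinear. Then the game is steerable.*

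(b) *If $r\ge3$ and $k\ge3s$, the game is steerable for almost every $\bar M$.*

(c) *If $r\ge s+3$ and $k\ge s+1$, the game is steerable for almost every $\bar M$.*

We use the following classical fact ([6], Chapter IV) here and in Section 4.

(3.8) *If a relatively closed set of dimension at most $n-2$ is removed from a connected open subset of $\mathscr E^n$, what remains is connected and dense in that subset.*

PROOF OF THEOREM 3. For (a), let $N$ be the orthogonal complement of the kernel of $L$. Then $(p,N)$ is a steering pair for every $p\in P^\circ$.

For (b) and (c) we exhibit a relatively closed semialgebraic set $E\subset\mathscr E^{rsk}\times P^\circ$ of codimension at least two, off which a steering plane can be chosen continuously in $p$. By the formula for the dimension of fibers ([4], Section 9.3), the section of $E$ over almost every $\bar M$ has codimension at least two in $P^\circ$. Steerability then follows from (3.8). We also recall that for $1\le n\le k$ the linearly dependent $n$-tuples in $\mathscr E^k$ form an algebraic set of codimension $k-n+1$. Below, pure moves are denoted by their indices.

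For (b), consider the $3s-1$ vectors

$$d_j=\omega(p,j)-\omega(p,1)\quad(j\ge2),\qquad f_j=\bar M(2,j)-\bar M(1,j),\qquad g_j=\bar M(3,j)-\bar M(1,j).$$

For fixed $p$ they depend linearly on $\bar M$ and can be prescribed arbitrarily. So the set $E$ on which they are dependent has codimension $k-3s+2\ge2$. Off $E$, let $\lambda_1$ be the unique vector of their span whose inner product is $1$ with every $f_j$ and $0$ with every $d_j$ and $g_j$. Define $\lambda_2$ in the same way, with $f$ and $g$ interchanged. These vectors are continuous in $p$ and perpendicular to $R(p)$. For $\lambda=x_1\lambda_1+x_2\lambda_2$ and every $q$,

$$\langle\lambda,\omega(2,q)-\omega(1,q)\rangle=x_1,\qquad\langle\lambda,\omega(3,q)-\omega(1,q)\rangle=x_2.$$

So $\lambda_1$ and $\lambda_2$ span a steering plane.

For (c) we may take $k=s+1$, since a steering pair for the first $s+1$ coordinates of the payoff is a steering pair for the whole payoff. The set $E_1$ on which $d_2,\dots,d_s$ are dependent has codimension three, or is empty if $s=1$. Let $E_2$ be the set of $(\bar M,p)$ for which some unit vector $\lambda$ is perpendicular both to $R(p)$ and to some $T(q)$. It is semialgebraic and relatively closed.

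For fixed $(p,q,\lambda)$, the two perpendicularity requirements impose $(s-1)+(r-1)$ linear conditions on $\bar M$. These are independent, as the matrices $\bar M(i,j)=(x_i+y_j)\lambda$ show. The triples $(p,q,\lambda)$ form a set of dimension $(r-1)+(s-1)+s$. Hence

$$\dim E_2\le rsk+s\le rsk+(r-1)-2.$$

Off $E=E_1\cup E_2$, the vectors perpendicular to $R(p)$ form a steering plane, which is continuous in $p$. □

Less is needed if we want only one approachable curve.

COROLLARY 3. *If the game has a steering pair, then some curve is approachable. This is so for almost every $\bar M$ if $r\ge3$ and $k\ge3s-1$, or if $r\ge s+2$ and $k\ge s+1$.*

PROOF. Let $(p,N)$ be the pair. Choose noncollinear points $\alpha_1,\alpha_2,\alpha_3\in N$ within $\rho(p,N)$ of $a$, and let $b_1,b_2,\dots$ be the projections of the entries of $\bar M$ onto $N^\perp$. The game with entries $\alpha_i+b_j$ satisfies Theorem 3(a), so it has a B-set $C$ which is a curve.

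Let $u\in C$ be nearest to $v$. There is an $\alpha$ in the triangle $\alpha_1\alpha_2\alpha_3$ such that $\langle v-u,\alpha+b-u\rangle\le0$ for all $b$ in the convex hull of the $b_j$. Every $T(q)$ of the original game contains such a point $\alpha+b$. By the minimax theorem, $C$ satisfies (1.2) in the original game, and so is approachable there.

Under the stated inequalities, the sets $E$ in the proof of Theorem 3 have codimension at least one. So a steering pair exists for almost every $\bar M$. □

**4. Lower bounds for the dimension.** Each $R(p)$ is approachable by a constant move. With two actions, player I can do very little better.

THEOREM 4. *Let $r=2$ and $d=\min_p\dim R(p)$. Every closed approachable set has dimension at least $d-1$. If $\omega$ is one-to-one on $P\times Q$, every closed approachable set has dimension at least $d=s-1$.*

We identify $P$ with $[0,1]$. The theorem rests on the following crossing property.

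LEMMA 4. *Let $r=2$, let $S$ be a B-set, and let $(p(t),q(t))$, $0\le t\le1$, be a continuous path in $P\times Q$ with $p(0)=0$ and $p(1)=1$. Then $\omega(p(t),q(t))\in S$ for some $t$.*

PROOF. Fix $0<h<1$. Choose $0=t_0<\dots<t_n=1$ so that, with $q_m=q(t_m)$,

$$|p(t_{m+1})-p(t_m)|\le h,\qquad|\omega(x,q_{m+1})-\omega(x,q_m)|\le h^2\quad\text{for all }x\in P.$$

By (2.1) there are moves $x_0$ and $x'_m$ such that the points

$$z_0=\omega(x_0,q_0),\qquad z_{m+1}=(1-h)z_m+h\,\omega(x'_m,q_m)$$

all lie in $S$. Put $x_{m+1}=(1-h)x_m+hx'_m$ and $e_m=z_m-\omega(x_m,q_m)$. Then $e_0=0$ and $|e_{m+1}|\le(1-h)|e_m|+h^2$, so $|e_m|\le h$ for all $m$.

The numbers $x_m-p(t_m)$ begin nonnegative, end nonpositive, and change by at most $2h$ at each step. So one of them has absolute value at most $h$. For that $m$, the point $\omega(p(t_m),q(t_m))$ is within $2h$ of $S$. Now let $h\to0$ and use compactness. □

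PROOF OF THEOREM 4. It is enough to consider a B-set $S$. Suppose that $\dim S\le d-2$, and let $O=\{(p,q)\in P\times Q^\circ:\omega(p,q)\notin S\}$. We use the fact that under an open surjection with connected fibers, the inverse image of a connected set is connected.

For each $p$, the map $\omega(p,\cdot)$ is such a surjection from $Q^\circ$ onto the relative interior of $R(p)$. By (3.8), the section of $O$ over $p$ is therefore nonempty and connected. It follows that the projection $O\to P$ is such a surjection too, so $O$ is connected. Being relatively open in a convex set, $O$ contains a path from $p=0$ to $p=1$. This contradicts Lemma 4.

Now let $\omega$ be one-to-one, and suppose that $\dim S\le s-2$. The compact set $Z=\omega^{-1}(S)$ then has dimension at most $s-2$. So it contains neither $\{0\}\times Q$ nor $\{1\}\times Q$, and by (3.8) it does not separate the $s$-dimensional set $P^\circ\times Q^\circ$. Again some path from $p=0$ to $p=1$ avoids $Z$, contrary to Lemma 4. □

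THEOREM 5. *Let $2\le k\le s$, and let $r$ be arbitrary. There is a nonempty open set of matrices $\bar M$ for which every closed approachable set has dimension at least $k-1$.*

PROOF. We drop the normalization of $\Omega$, on which the statement of Theorem 1 does not depend. Write the points of $\mathscr E^k$ as $(x,y)$ with $y$ real. Since $s\ge k$, there are $b_1,\dots,b_s\in\mathscr E^{k-1}$ whose convex hull contains the ball $|x|\le2$. Suppose that $|\bar M(i,j)-(b_j,0)|<1/4$ for all $i,j$. Then $|y|\le1/4$ on $\Omega$, and for each $b$ with $|b|\le2$ some $T(q)$ lies within $1/4$ of $(b,0)$.

Let $S$ be a B-set and $D=\{x:|x|\le1/4\}$. Since $S$ meets every $T(q)$, it has a point over $D$. Let $x^*\in D$ and $(x,y)\in S$, with $0<h=|x-x^*|\le1/2$. Apply (2.1) with the $q$ belonging to $b=x+(x^*-x)/h$. This gives $(x',y')\in S$ with

$$|x'-x^*|\le h/4,\qquad |y'-y|\le h/2.$$

Iterating and passing to the limit, we obtain $(x^*,y^*)\in S$ with $|y^*-y|\le h$.

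Hence $H(x)=\max\{y:(x,y)\in S\}$ is defined on all of $D$ and satisfies $|H(x)-H(x^*)|\le|x-x^*|$. Its graph is a $(k-1)$-dimensional subset of $S$. □

**5. Examples.**

5.1. Let $s\ge2$, and let $\bar M(i,j)\in\mathscr E^s\times\mathscr E^r$ consist of the $j$th and the $i$th unit vectors, so that $\omega(p,q)=(q,p)$. For $r=s=2$ this is, up to an affine map, Example 5.1 of [5]. We have the following results.

1. Every B-set meets each $T(q)=\{q\}\times P$. So it projects onto $Q$ and has Hausdorff dimension at least $s-1$. By Corollary 1, none of its components is a point.

2. The least dimension of a closed approachable set is $s-1$ if $r=2$, by Theorem 4. It is $1$ if $r\ge3$, however large $s$ may be, by Theorems 2 and 3(a).

3. If $r,s\ge3$, the B-sets in a dense $G_\delta$ subset of $\mathscr B$ contain the graph of no continuous function from $Q$ to $P$. They do not even contain such a graph over a two-dimensional disc in $Q$.

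4. The set $R(p)$ has no proper closed approachable subset. So the passage to a neighborhood in Theorem 2 cannot be omitted.

5.2. Let the entries of $\bar M$ be the $rs$ unit vectors of $\mathscr E^{rs}$, and let the payoffs equal their means. Then $\bar Y_n$ is the empirical joint distribution of the actions. Given a real matrix $G$, the regret of a joint distribution $z$ is

$$\max_{i'}\sum_{i,j}z(i,j)\big(G(i',j)-G(i,j)\big).$$

The distributions with nonpositive regret form an approachable set [2]. If $r\ge3$, two of the row sums furnish the map $L$ of Theorem 3(a). So for every $\varepsilon>0$ there is a curve of joint distributions, all with regret less than $\varepsilon$, to which player I can make the empirical distribution converge against every strategy of II. If $r=2$, then $\omega$ is one-to-one, and every closed approachable set has dimension at least $s-1$.

5.3. Let $k\ge3s-1$. For almost every $\bar M$, the least dimension of a closed approachable set is $s-1$ if $r=2$, and at most $1$ if $r\ge3$. In the first case the $2s$ entries are affinely independent, so $\omega$ is one-to-one and Theorem 4 applies. The second case is Corollary 3. For $3\le r\le s+1$ and $s+1\le k\le3s-2$, with $s\ge3$, we do not know whether almost every game has an approachable curve.
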